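# RESIDUAL-NTK ALIGNMENT AND A SHARP LOSS CURVE BEYOND THE NTK REGIME: TWO-LAYER RELU NETWORKS WITH SMALL TARGETS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments suggest that the residual of a neural network follows a power law in the eigenvalues of its neural tangent kernel (NTK), even while the kernel moves. For a frozen kernel, such a law turns the training loss into a trace. We prove versions of both statements for a finite network whose kernel does move.

The network has two layers, ReLU activation, width $m$, mean-field scaling and a balanced random initialization. Inputs are uniform on $\mathbb S^d$ with $d\ge3$. The target is a mixture of ReLUs whose density has Lipschitz norm below a constant independent of $m$. Training is by population gradient flow, or by small-step gradient descent on at least $m^7$ samples.

We show that the finite-width part of the residual has alignment exponent $1+2/(d+1)$ in spectral tail sums during training. Up to a factor $1+o(1)$, the loss is the infinite-width loss plus a trace formed with the *current* infinite-width NTK. This holds from polylogarithmic times up to $m^{1+1/d}/\mathrm{polylog}(m)$. For every fixed non-affine target in our class, this horizon is optimal up to logarithms, and training reaches the best possible loss $\tilde\Theta(m^{-1-3/d})$. The linearized network has loss $\tilde\Omega(m^{-1-1/d})$ at the same time.

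## 1 INTRODUCTION

Convergence rates based on the smallest NTK eigenvalue say little about observed training curves. Anonymous (2027) proposed a description that uses the whole spectrum; see also Marreddy & Liu (2026). Their experiments show that the squared component of the residual along the $i$-th NTK eigenvector is roughly proportional to $\lambda_i^{\alpha_r}$, with $\alpha_r\approx1$. Assuming this relation at initialization, they derive the *trace law*

$$\mathcal L\sim\operatorname{tr}[(I-\eta K)^{2t}K]\tag{1}$$

for networks so wide that $K$ stays frozen. They leave two problems open. The first is to explain the residual law, which they also observe during training. The second is to extend the convergence analysis to feature learning.

Both problems meet the same obstacle. When features are learned, neurons travel a distance independent of the width. This distance far exceeds the wavelength of the small-eigenvalue eigenfunctions, so the relevant part of the residual cannot be computed by perturbing the initialization. Mean-field theory allows such motion, but its finite-width bounds on the squared error are of order $1/m$ at best. The loss we want to describe is polynomially smaller.

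We resolve both problems for two-layer ReLU networks on the sphere with small targets. Let $\bar{\mathcal L}(t)$, $K_t$ and $\Sigma_t$ denote the loss, the NTK and the second-moment kernel of one neuron for the infinitely wide network at time $t$.

**Theorem 1.1** (Informal version of Theorem 5.1). *Consider a two-layer mean-field ReLU network of width $m$ with balanced random initialization. Train it by population gradient flow on uniform inputs in $\mathbb S^d$, $d\ge3$, with a target that has a small Lipschitz density. At each time $\mathrm{polylog}(m)\le t\le m^{1+1/d}/\mathrm{polylog}(m)$, with probability tending to one,*

$$\mathcal L(t)=(1+o(1))\Big(\bar{\mathcal L}(t)+\frac1{2m}\operatorname{tr}[e^{-2tK_t}\Sigma_t]\Big),\qquad \operatorname{tr}[e^{-2tK_t}\Sigma_t]\asymp t^{-3/(d+1)}.\tag{2}$$

**Summary of Contributions.** In the setting of Section 2:

- We derive a residual law that holds during training, with $\alpha_r=1+2/(d+1)$ in tail sums (Theorem 3.2).
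- We identify the finite-width part of the residual as the sampling error of the *trained* neurons, filtered by the current NTK (Theorem 4.1). This gives (2) with no alignment hypothesis.
- For fixed non-affine targets, we show that training attains the optimal loss for its width up to logarithms. By that time it is polynomially ahead of its own linearization (Theorem 5.2).

### 1.1 Related Work

**Spectral analyses with a frozen kernel:** Following Jacot et al. (2018), Arora et al. (2019) expressed the loss through the eigen-components of the labels. Velikanov & Yarotsky (2021) found the exponent $3/(d+1)$ for an infinitely wide ReLU network with a frozen kernel and a Gaussian process residual. That exponent is theirs. We show how it arises at finite width with a moving kernel, and when it ends. Bowman & Montúfar (2022) and Gentile & Welper (2022) study underparameterized networks near initialization. Bordelon et al. (2024) and Paquette et al. (2024) obtain joint laws in time and width for linear random feature models.

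**Mean-field training:** The infinite-width dynamics are those of Chizat & Bach (2018) and Mei et al. (2019). Chizat et al. (2026) proved local polynomial convergence rates for infinitely wide ReLU networks. Proposition 3.1 is a result of the same kind, included because we need specific sup-norm estimates.

For finite width we use the classical coupling with independent particles (Sznitman, 1991). Glasgow et al. (2025), Glasgow & Bruna (2026) and arXiv:2612.44103 control finite-width errors over long times. The work closest to Theorem 4.1 is Chen et al. (2020). They give conditions under which fluctuations on the Monte Carlo scale disappear when first $m\to\infty$ and then $t\to\infty$. To our knowledge, no earlier result determines the loss below that scale in a joint limit.

**Approximation rates:** The rate $m^{-1-3/d}$ for the squared error is known from approximation theory (Bourgain et al., 1989; Bach, 2017; Siegel & Xu, 2024). It can also be attained by solving for the output weights of fixed neurons (Liu et al., 2025). Our contribution is that ordinary training of both layers reaches it.

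## 2 PRELIMINARIES

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. Write $\sigma_w(x)=\max(w\cdot x,0)$, and $\mathcal R\mu=\int\sigma_u\,d\mu(u)$ for a measure or density $\mu$. The network, residual and loss are

$$f=\frac1m\sum_{j=1}^m a_j\sigma_{w_j},\qquad r=f-y,\qquad \mathcal L=\tfrac12\|r\|^2 .$$

The width $m$ is even. Half of the $a_j$ start at $+1$ and half at $-1$. The $w_j$ start independent and uniform on $\mathbb S^d$.

**Assumption 2.1** (Target). We have $d\ge3$ and $y=\mathcal Rg$, where $\varepsilon:=\|g\|_\infty+\mathrm{Lip}(g)\le\varepsilon_0$. The constant $\varepsilon_0>0$ depends only on $d$.

**Assumption 2.2** (Training). The parameters $\theta=(a_j,w_j)_j$ follow one of two rules:

1. Gradient flow, $\dot\theta=-m\nabla\mathcal L$.
2. Gradient descent, $\theta\leftarrow\theta-\eta m\nabla\mathcal L_n$. Here $\mathcal L_n$ is half the mean squared error on $n\ge m^7$ independent uniform inputs, and $\eta\le m^{-4}$. The ReLU derivative at zero is zero. Step $i$ occurs at time $i\eta$, and the parameters are interpolated linearly.

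Both assumptions are in force throughout, and $m\ge m_0(d)$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ unless marked otherwise.

*Remark 2.3.* Every sufficiently smooth even function is $\mathcal Rg$ for a Lipschitz $g$. Multiplying the network output by $\alpha$ amounts to replacing $g$ by $g/\alpha$ and rescaling time. Every such target is therefore covered once $\alpha$ exceeds a constant independent of the width. The NTK parameterization is the case $\alpha=\sqrt m$.

In the infinitely wide network, a neuron $(\bar a,\bar w)$ has the initial law above and follows

$$\dot{\bar a}=-\langle\bar r_t,\sigma_{\bar w}\rangle,\qquad \dot{\bar w}=-\bar a\nabla_w\langle\bar r_t,\sigma_{\bar w}\rangle,\qquad \bar r_t=\bar f_t-y,\quad \bar f_t=\mathbb E[\bar a\sigma_{\bar w}].\tag{3}$$

Put $\bar{\mathcal L}=\frac12\|\bar r\|^2$. We regard the following kernels as operators on $L^2$:

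$$K_t(x,x')=\mathbb E\big[\sigma_{\bar w}(x)\sigma_{\bar w}(x')+\bar a^2\,\mathbf 1\{\bar w\cdot x>0,\ \bar w\cdot x'>0\}\,x\cdot x'\big],$$

$$\Sigma_t(x,x')=\mathbb E\big[\bar a^2\sigma_{\bar w}(x)\sigma_{\bar w}(x')\big].$$

Our time window has endpoints

$$t_m=(\log m)^{30(d+1)},\qquad T_m=m^{1+1/d}(\log m)^{-5(d+1)}.$$

## 3 SCALING LAW OF RESIDUAL-NTK ALIGNMENT DURING TRAINING

We first describe the infinite-width trajectory.

**Proposition 3.1.** *The flow (3) exists for all time and satisfies $\frac12K_0\preceq K_t\preceq2K_0$. The nonzero eigenvalues of $K_t$ obey $\lambda_i\asymp i^{-1-1/d}$. Moreover,*

$$\bar{\mathcal L}(t)\lesssim\varepsilon^2(1+t)^{-1-3/(d+1)},\qquad \lim_{t\to\infty}\frac{\operatorname{tr}K_t}{\operatorname{tr}K_0}=1+\langle y,K_0^{-1}y\rangle+O(\varepsilon^3).$$

The proof is in Appendix A.2. For a small fixed multiple of any nonzero target, the kernel thus changes by an amount that does not vanish with the width.

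**Theorem 3.2** (Residual law). *Fix $t\ge0$ and $\lambda$ with $(1+t)(\log m)^{5(d+1)}\le1/\lambda\le T_m$. Let $(\lambda_i,v_i)$ be the eigenpairs of $K_t$. With probability at least $1-1/\log m$,*

$$\sum_{\lambda_i\le\lambda}\langle v_i,r_t-\bar r_t\rangle^2\;\asymp\;\frac1m\sum_{\lambda_i\le\lambda}\lambda_i^{1+2/(d+1)}.\tag{4}$$

*If $\varepsilon^2m\le(1+t)\log m$, then (4) also holds with $r_t$ in place of $r_t-\bar r_t$.*

The proof is in Appendix A.4.

*Remark 3.3.* The last condition holds for all $t\ge m$. In the NTK parameterization it holds at all times once $m$ is large. The upper bound on $\lambda$ excludes the modes that training has already fitted. The exponent tends to $1$ as the dimension grows, in line with the reported $\alpha_r\approx1$, but it differs from $1$ in every fixed dimension.

## 4 THE MECHANISM BEHIND THE SCALING LAW

Let $(\bar a_j,\bar w_j)$ start at the same point as the $j$-th neuron and follow (3). These *ideal neurons* are independent. Their sampling error is

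$$\xi_t=\frac1m\sum_j\bar a_j(t)\,\sigma_{\bar w_j(t)}-\bar f_t .$$

**Theorem 4.1.** *With probability at least $1-2/m$, simultaneously for all $t\in[t_m,T_m]$,*

$$\big\|r_t-\bar r_t-e^{-tK_t}\xi_t\big\|^2\lesssim\frac1{(\log m)^2}\cdot\frac{t^{-3/(d+1)}}m .$$

The proof is in Appendix A.3. The theorem explains why the residual law persists. Training moves the ideal neurons, but they remain an independent sample, now from the learned distribution. The network behaves as if it had started from that sample and had always used the learned kernel.

The argument separates scales. At time $t$, training acts on spherical harmonics of degree $k\approx t^{1/(d+1)}$. After time $t^{3/4}$, the ideal neurons move much less than $1/k$, so we may freeze the kernel on $[t^{3/4},t]$.

The main task is to keep *every* true neuron much closer than $1/k$ to its ideal copy. We prove a sup-norm estimate that bounds this distance by $Ck^{-1}\sqrt{k^d\log m/m}$. The argument therefore works until the number $k^d$ of fitted modes nearly equals the width.

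## 5 A SHARP LOSS CURVE FOR FINITE NETWORKS

### 5.1 Limitation of Existing Theory

The proof of (1) requires a width polynomial in $n$ and $1/\lambda_{\min}$. It therefore does not describe a fixed network as the dataset grows. It also assumes the residual law and keeps the parameters near initialization. Theorem 4.1 removes these three restrictions in our setting.

### 5.2 The Trace Law with a Moving Kernel

**Theorem 5.1** (Trace law). *For all $t\ge1$, $\operatorname{tr}[e^{-2tK_t}\Sigma_t]\asymp t^{-3/(d+1)}$. For each $t\in[t_m,T_m]$, with probability at least $1-1/\log m$,*

$$\mathcal L(t)=\Big(1+O\Big(\frac1{\log m}\Big)\Big)\Big(\bar{\mathcal L}(t)+\frac1{2m}\operatorname{tr}[e^{-2tK_t}\Sigma_t]\Big).\tag{5}$$

*Under gradient descent, the same formula holds for the training loss $\mathcal L_n$.*

The proof is in Appendix A.4. By Proposition 3.1, the trace term alone gives the loss when $t\gg\varepsilon^2m$. In the NTK parameterization this covers the whole window.

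**Width complexity.** The window cannot be extended by more than logarithmic factors.

**Theorem 5.2.** *Fix $g$ independently of $m$, and suppose that $y$ is not affine. There is $c_g>0$ such that the following hold as $m\to\infty$.*

*(a) Every network of width $m$, with arbitrary weights, has $\mathcal L\ge c_g\,m^{-1-3/d}$.*

*(b) With probability tending to one, the trained network has $\mathcal L(T_m)\lesssim m^{-1-3/d}(\log m)^{15}$.*

*(c) Linearize the network in its parameters at initialization, and train it by gradient flow. With probability tending to one, its loss at time $T_m$ is at least $c_g\,m^{-1-1/d}(\log m)^{-d-1}$.*

The proof is in Appendix A.5. If $t\gg m^{1+1/d}$, the right side of (5) is $o(m^{-1-3/d})$, so (5) fails by part (a). Parts (b) and (c) show that the linearized model overestimates the loss by a factor $\tilde\Omega(m^{2/d})$, however small the fixed target is.

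## 6 CONCLUSION AND DISCUSSION

For two-layer ReLU networks with small targets on the sphere, the residual law and the trace law both come from sampling finitely many neurons. Both survive the motion of the kernel, with $\Sigma_t$ replacing the last factor of $K$ in (1). For fixed non-affine targets, the trace law lasts until the loss is within logarithms of the minimum that the width allows.

**Limitation.** The results concern one hidden layer and uniform inputs, and their constants depend on $d$. The smallness assumption permits a width-independent amount of feature learning, but not an arbitrary amount. The finite-sample version needs $n\ge m^7$, so it does not cover interpolation of the training set. Theorem 3.2 concerns tail sums for the infinite-width kernel $K_t$, not individual eigenvectors of the finite network's NTK matrix.

## REFERENCES

- Anonymous. Scaling law of label-NTK alignment and a tighter convergence bound in the NTK regime. Under review, ICLR 2027.
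- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- N. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.
- B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. ICML, 2024.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math., 1989.
- B. Bowman, G. Montúfar. Implicit bias of MSE gradient optimization in underparameterized neural networks. ICLR, 2022.
- Z. Chen, G. Rotskoff, J. Bruna, E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. NeurIPS, 2020.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
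- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.
- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
- K.-J. Engel, R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.
- R. Gentile, G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. Preprint, 2022.
- M. Glasgow, J. Bruna. Uniform-in-time weak propagation of chaos in shallow neural networks. Preprint, 2026.
- M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. Preprint, 2025.
- Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
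- X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. Preprint, 2025.
- R. Marreddy, C. Liu. Label-NTK alignments and a tighter convergence bound in the NTK regime. arXiv:2605.25275, 2026.
- S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. NeurIPS, 2024.
- J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math., 2024.
- A.-S. Sznitman. Topics in propagation of chaos. Saint-Flour lecture notes, 1991.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
- M. Velikanov, D. Yarotsky. Explicit loss asymptotics in the gradient descent training of neural networks. NeurIPS, 2021.

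## A OMITTED PROOFS

### A.1 Notation and Tools

**Equations of motion.** Let $\Phi(w)=\langle r,\sigma_w\rangle$. Gradient flow preserves $a_j^2-|w_j|^2=0$. Put $u_j=w_j/|w_j|$ and $b_j=|a_j||w_j|$. From now on, $\nabla$ and $\Delta$ are the spherical gradient and Laplacian. A neuron of sign $\pm$ obeys

$$\dot u=\mp\nabla\Phi(u),\qquad \tfrac{d}{dt}\log b=\mp2\Phi(u).\tag{6}$$

Define $D\psi=(\nabla\psi,\sqrt2\psi)\in\mathbb R^{d+2}$, so that $D^*D=2-\Delta$. We call $V=D\Phi$ the velocity. Set

$$\rho^\pm=\frac1m\sum_{\pm a_j>0}b_j\delta_{u_j},\qquad \rho=\rho^++\rho^-,\qquad \nu=\rho^+-\rho^-,$$

$$G=\mathcal R^2,\qquad J=\mathcal RD^*,\qquad B=J^*J=DGD^*.$$

Then

$$f=\mathcal R\nu,\qquad V=J^*r,\qquad \dot\nu=-D^*(\rho V).\tag{7}$$

The same equations hold with bars at infinite width, where $\bar\rho_0^\pm=\frac12$. In particular, $K_t=J\bar\rho_tJ^*$ and $K_0=JJ^*=G(2-\Delta)$.

On harmonics of even degree $p$, the operator $G$ has eigenvalue

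$$c_d\,\Gamma(\tfrac{p-1}2)^2/\,\Gamma(\tfrac{p+d+2}2)^2\asymp(1+p)^{-d-3}.$$

It is positive on degree one and zero on the other odd degrees (Bach, 2017, Appendix D). Inverses of $K_0$ are taken on its range. We write

$$k_t=(1+t)^{1/(d+1)},\qquad\text{so that}\qquad dt=(d+1)k^d\,dk .$$

**Dyadic decomposition.** Frequencies $\ell,q$ range over $1,2,4,\dots$. Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Obtain $F_{\le\ell}$ by multiplying the degree-$p$ component of $F$ by $\chi(p/\ell)$. Put $F_\ell=F_{\le\ell}-F_{\le\ell/2}$, with the convention $F_{\le\ell}=0$ for $\ell<1$. Vector fields are treated coordinatewise.

We use the following standard facts (Dai & Xu, 2013, Chapters 1, 2 and 4).

- **(T1)** Let $h$ be smooth, supported in $[0,2]$ and constant near $0$. The multiplier $h(p/\ell)$ has a kernel bounded by $C\|h\|_{C^N}\ell^d(1+\ell|u-u'|)^{-d-1}$, where $N=N(d)$.
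- **(T2)** A spherical polynomial of degree $O(\ell)$ satisfies $\|F\|_{C^j}\lesssim\ell^j\|F\|_\infty$ for $j\le3$. Every $F$ satisfies $\|F_\ell\|_\infty\lesssim\ell^{-\alpha}\|F\|_{C^\alpha}$ for $\alpha\in\{\frac14,1,2\}$, and the Lipschitz norm suffices for $\alpha=1$. Conversely, $\|F\|_{C^{1/4}}\lesssim\sup_\ell\ell^{1/4}\|F_\ell\|_\infty$.
- **(T3)** The operators $D$ and $D^*$ change degrees by at most one. A product of harmonics of degrees $p$ and $p'$ has degrees in $[|p-p'|,p+p']$.

Taking the even part is a contraction in $L^\infty$, and each derivative of the gamma quotient gains a factor $1/p$. Hence, on a block of frequency $\ell$, we have the following operator norms in both $L^2$ and $L^\infty$:

$$D,\ D^*:\ O(\ell);\qquad (2-\Delta)^{-1},\ G(z+K_0)^{-1}:\ O(\ell^{-2});\qquad Ge^{-\tau K_0}:\ O\big(\ell^{-d-3}e^{-c\tau/\ell^{d+1}}\big).\tag{8}$$

These bounds are uniform in $\tau\ge0$ and in $z\ne0$ with $|\arg z|\le3\pi/4$.

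Define $\|F\|_*=\sum_\ell\|F_\ell\|_\infty$, which dominates $\|F\|_\infty$. A measure satisfies $\|\mu_\ell\|_\infty\lesssim\ell^d\|\mu\|_{TV}$ by (T1). So (8) gives

$$\|DG\mu\|_{C^1}\lesssim\|\mu\|_{TV},\qquad \|BF\|_*\lesssim\|F\|_{TV}.\tag{9}$$

Thus the velocity is Lipschitz in position. It is also locally Lipschitz in the neuron parameters for the maximum norm.

We also need the product estimate

$$\|hF\|_*\lesssim\|h\|_{C^{1/4}}\|F\|_*.\tag{10}$$

By (T3), $h_{\le q/8}F_q$ occupies $O(1)$ blocks. For $\ell>q/8$, the product $h_\ell F_q$ occupies $O(\log2\ell)$ blocks and has sup norm $O(\ell^{-1/4}\|h\|_{C^{1/4}}\|F_q\|_\infty)$. Summing over $\ell$ and $q$ proves (10).

### A.2 Proof of Proposition 3.1

**Existence and regularity.** By (9), Picard iteration gives a unique local solution of the barred system (6). The loss decreases and $\|\bar V\|_\infty\lesssim\|\bar r\|$, so the solution is global.

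By (9), the flow maps $X^\pm_{t\to s}$ of the directions are $C^1$ diffeomorphisms. The densities are given by

$$\log(2\bar\rho^\pm_t)=\mp\int_0^t(D^*\bar V_s)\circ X^\pm_{t\to s}\,ds.\tag{11}$$

They are therefore bounded on bounded time intervals. Since $\bar V=DG(\bar\nu-g)$, (8) then gives $\bar V\in C^3$. Now (11) makes the densities $C^2$. Consequently $\|\bar V_{t,\ell}\|_\infty=O(\ell^{-d-3})$, locally uniformly in $t$.

**Bootstrap.** Let $A(t)$ be the least constant such that

$$\|\bar V_{s,\ell}\|_\infty\le A\,\ell^{-1/4}(\ell\vee k_s)^{-d-5/2}\qquad\text{for all }\ell\text{ and all }s\le t.\tag{12}$$

By the regularity just shown, $A$ is finite and continuous. Also $A(0)\lesssim\varepsilon$. Suppose that $A=A(t)\le1$. Then (T2) gives, for $s\le t$,

$$\|\bar V_s\|_*+\|\bar V_s\|_{C^{1/4}}\lesssim Ak_s^{-d-5/2},\qquad \|\bar V_s\|_{C^j}\lesssim Ak_s^{j-d-11/4}\quad(j=1,2,3),\tag{13}$$

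and $\|D^*\bar V_s\|_{C^{1/4}}\lesssim Ak_s^{-d-3/2}$.

In particular, $\int\|\bar V_s\|_{C^1}ds\lesssim A$, so the flow maps are uniformly bi-Lipschitz. Their second derivatives up to time $s$ are $O(k_s^{1/4})$. Formula (11) yields

$$\|\bar\rho^\pm_s-\tfrac12\|_{C^{1/4}}\lesssim A,\qquad \|\bar\rho_s^\pm-\tfrac12\|_{C^j}\lesssim Ak_s^{j-3/4}\quad(j=1,2).\tag{14}$$

Put $F_s=(\bar\rho_s-1)\bar V_s$. The product rule gives

$$\|F_s\|_{C^{1/4}}\lesssim A^2k_s^{-d-5/2},\qquad \|F_s\|_{C^2}\lesssim A^2k_s^{-d-3/4},\qquad \int_0^t\|F_s\|_{C^2}\,ds\lesssim A^2k_t^{1/4}.$$

By (7) and Duhamel's formula,

$$\bar V_t=V^{\rm lin}_t-\int_0^tDGe^{-(t-s)K_0}D^*F_s\,ds,\qquad V_t^{\rm lin}=-DGe^{-tK_0}g .$$

We estimate block $\ell$ using (8), with $k=k_t$. The linear term and the times $s\le t/2$ together contribute at most

$$C(\varepsilon+A^2k^{1/4})\,\ell^{-d-3}e^{-ct/\ell^{d+1}}\lesssim(\varepsilon+A^2)(\ell\vee k)^{-d-11/4}.$$

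If $\ell\ge k$, the times $s>t/2$ obey the same bound. If $\ell<k$, we use the $C^{1/4}$ bound on $F_s$ and integrate the exponential. Those times then contribute $O(A^2\ell^{-1/4}k^{-d-5/2})$.

Hence $A\le C(\varepsilon+A^2)$. For small $\varepsilon_0$, continuity gives $A\lesssim\varepsilon$ for all time. The same calculation shows that $\bar V-V^{\rm lin}$ satisfies (12) with constant $O(\varepsilon^2)$.

**Consequences.** By (14), $\frac12\le\bar\rho_t\le2$. This gives the comparison with $K_0$, and the min-max principle gives the eigenvalue bounds.

By (13), $\frac12\le\bar b\le2$. So the ideal directions have densities of order one, and $cG\preceq\Sigma_t\preceq CG$.

The continuity equation and (13)–(14) give $\|\partial_s\bar\rho_s\|_\infty\lesssim k_s^{-d-7/4}$. Therefore

$$\|\bar\rho_s-\bar\rho_t\|_\infty\lesssim k_s^{-3/4}\qquad(s\le t).\tag{15}$$

Since $\bar r=K_0^{-1}J\bar V$, (12) also gives

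$$\|\bar r_t\|\lesssim\sum_\ell\ell^{(d+1)/2}\|\bar V_{t,\ell}\|_\infty\lesssim\varepsilon k_t^{-(d+4)/2},\qquad \|K_0^{-1/2}\bar r_t\|\lesssim\sum_\ell\ell^{d+1}\|\bar V_{t,\ell}\|_\infty\lesssim\varepsilon k_t^{-3/2}.\tag{16}$$

The first inequality is the claimed loss bound.

Finally, rotation invariance gives $\operatorname{tr}K_t/\operatorname{tr}K_0=\int\bar\rho_t$. The derivative of this quantity is $-2\|\bar r\|^2-2\langle\bar\Phi,g\rangle$. Replace $\bar r$ by $-e^{-tK_0}y$ in both terms. By (13) and (16), applied also to $\bar V-V^{\rm lin}$, the time integral changes by $O(\varepsilon^3)$. After the replacement it equals $\langle y,K_0^{-1}y\rangle$. ∎

### A.3 Proof of Theorem 4.1

We begin with a smoothing estimate for the kernel frozen at an arbitrary time $t$. For a vector field or vector measure $F$, define

$$S_\tau(F)=(1+\tau)\,\|e^{-\tau B\bar\rho_t}BF\|_*+(1+\tau)^{1/2}\,\|e^{-\tau K_t}JF\|.$$

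**Lemma A.1.** *Uniformly in $t,\tau\ge0$,*

$$S_\tau(F)\lesssim\sum_\ell\Big[\min(1,k_\tau/\ell)^{d+1}\|F_\ell\|_\infty+\min(1,k_\tau/\ell)^{(d+1)/2}\|F_\ell\|\Big].$$

*Proof.* Let $z\ne0$ with $|\arg z|\le3\pi/4$. By (8), the operator $Q_z=DG(z+K_0)^{-1}D^*$ is uniformly bounded for $\|\cdot\|_*$. Direct multiplication gives

$$(z+B)^{-1}=z^{-1}(I-Q_z),\qquad z+B\bar\rho_t=(z+B)\big(I+Q_z(\bar\rho_t-1)\big).$$

For small $\varepsilon_0$, the bounds (10) and (14) make the last factor invertible by a Neumann series. Thus $(z+B\bar\rho_t)^{-1}$ has norm $O(1/|z|)$.

This sectorial bound implies that $e^{-\tau B\bar\rho_t}$ has norm $O(1)$ and that $e^{-\tau B\bar\rho_t}B\bar\rho_t$ has norm $O(1/\tau)$ (Engel & Nagel, 2000, Theorem II.4.6). Multiplication by $1/\bar\rho_t$ is bounded by (10). Together with (8), this gives

$$\|e^{-\tau B\bar\rho_t}BF_\ell\|_*\lesssim\min(\tau^{-1},\ell^{-d-1})\|F_\ell\|_\infty .$$

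For the $L^2$ term, $JJ^*\preceq2K_t$ gives $\|e^{-\tau K_t}J\|_{op}\lesssim\tau^{-1/2}$. Also $\|JF_\ell\|\lesssim\ell^{-(d+1)/2}\|F_\ell\|$. Summing over $\ell$ completes the proof. ∎

We now introduce a maximal frequency, a noise level and a displacement scale:

$$\Lambda=(m/\log m)^{1/d},\qquad \omega_k=(k/\Lambda)^{d/2},\qquad \beta_k=\omega_k/k .$$

Because $d\ge3$, the ratio $\beta_k/k^{1/2}$ is nondecreasing. For $t\le T_m$ and $k=k_t$, we have

$$k\le\frac\Lambda{(\log m)^4},\qquad \omega_k\le(\log m)^{-6},\qquad \Lambda^{-d-2}\le\frac{\omega_k\beta_k}{1+t},\qquad \frac{\beta_k}{\sqrt{1+t}}=\sqrt{\frac{\log m}{mk^3}}.\tag{17}$$

Put $e=r-\bar r$ and $W=V-\bar V=J^*e$. Define the continuous function

$$H(t)=1+\sup_{s\le t}\frac{(1+s)\|W_s\|_*}{\beta_{k_s}} .$$

We work up to time $T_m$, stopping earlier if $H$ reaches $\log m$ or if some $|a_j|$ or $|w_j|$ leaves $[\frac14,4]$. Step 5 shows that no earlier stop occurs.

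**Step 1: gradient descent is a perturbed flow.** Consider the functions $h(x)\mathbf 1\{u\cdot x>0\}x$, where $u\in\mathbb S^d$ and $h$ is either $y$ or some $\sigma_{u'}$ with $u'\in\mathbb S^d$. Together with $y^2$, their coordinates form a uniformly bounded class of VC type.

With probability at least $1-1/m$, all their empirical means are therefore within $O(\sqrt{\log m/n})$ of their expectations (van der Vaart & Wellner, 1996, §2.14). This controls every neuron's gradient, and gives $|\mathcal L_n-\mathcal L|\le m^{-3}$.

By (9), discretization adds a velocity error $O(\eta)$. So each neuron follows the population equations up to an error $m^{-3}$. Hence $|a_j^2-|w_j|^2|\lesssim m^{-3}T_m\le m^{-5/3}$.

It follows that (6) holds with $V(u_j)$ replaced by $V(u_j)+E_j$, where $|E_j|\le\Lambda^{-d-2}$. Thus

$$\dot\nu=-D^*(\rho V+\mathcal E),\qquad \mathcal E=\frac1m\sum_jb_jE_j\delta_{u_j}.$$

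For gradient flow, $\mathcal E=0$.

**Step 2: sampling error.** Call $m$ points *spread* if every cap of radius $1/\Lambda$ contains $O(\log m)$ of them. Suppose that a measure $\pi$ satisfies $|\pi|\le M(du+\frac1m\sum_j\delta_{p_j})$ for spread points $p_j$. Summing the kernel bound (T1) over caps gives

$$\|\pi_{\le\ell}\|_\infty\lesssim M(1+\omega_\ell^2),\qquad \|\pi_{\le\ell}\|\lesssim M(1+\omega_\ell).\tag{18}$$

The second bound follows from the first and $\|\pi_{\le\ell}\|_{L^1}\lesssim M$.

Let $\tilde\rho^\pm,\tilde\rho,\tilde\nu$ be the empirical measures of the ideal neurons. With probability at least $1-1/m$, the following two properties hold for all $t\le T_m$.

First, the ideal directions are spread. At time zero this follows from Chernoff's inequality, and the flow maps are uniformly bi-Lipschitz.

Second, for every $\ell$,

$$\|(\tilde\rho^\pm_t-\bar\rho^\pm_t)_{\le\ell}\|_\infty\lesssim\omega_\ell+\omega_\ell^2,\qquad \|(\tilde\rho^\pm_t-\bar\rho^\pm_t)_{\le\ell}\|\lesssim\omega_\ell.\tag{19}$$

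For $\ell>\Lambda$, this is (18). For $\ell\le\Lambda$, the value at a fixed $(t,u)$ is a sum of independent centered terms. Each term is $O(\ell^d/m)$, and so is the total variance. The sum is Lipschitz in $(t,u)$ with a constant polynomial in $m$. Bernstein's inequality on a net of polynomial size now proves (19).

Put $N_s=D(2-\Delta)^{-1}(\tilde\nu_s-\bar\nu_s)$, so that $\xi_s=JN_s$. By (8) and (19), its blocks have sup norm $O((\omega_\ell+\omega_\ell^2)/\ell)$ and $L^2$ norm $O(\beta_\ell)$. The sums in Lemma A.1 are then geometric on both sides of $k_\tau$. This gives

$$S_\tau(N_s)\lesssim\beta_{k_\tau}\qquad(\tau\le T_m).\tag{20}$$

The rest of the proof is deterministic.

**Step 3: displacement error.** Let $R_t=\max_j(|u_j-\bar u_j|+|\log b_j-\log\bar b_j|)$. Since $\int\|\bar V_s\|_{C^1}ds\lesssim1$, Grönwall's inequality and (17) give

$$R_t\lesssim\int_0^t\big(\|W_s\|_*+\Lambda^{-d-2}\big)ds\lesssim H(t)\beta_{k_t}=o(1/\Lambda).\tag{21}$$

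Move each pair $(\bar u_j,\log\bar b_j)$ to $(u_j,\log b_j)$ along a shortest path. By (21), all intermediate configurations are spread. Differentiating along these paths shows that $\rho_s^\pm-\tilde\rho_s^\pm=D^*\pi_s^\pm$, where $\pi_s^\pm$ satisfies (18) with $M\lesssim R_s$.

Put $\pi_s=\pi_s^+-\pi_s^-$. Lemma A.1 gives

$$e_s=J(N_s+\pi_s),\qquad W_s=B(N_s+\pi_s),\qquad S_\tau(\pi_s)\lesssim R_s\log(2k_\tau)\quad(\tau\le T_m).\tag{22}$$

At $\tau=0$, (20) and (22) imply $\|W_t\|_*\lesssim\beta_1+R_t$. By (21) and Grönwall's inequality, $H$ is bounded on any fixed interval $[0,t_1]$ by a constant depending only on $d$ and $t_1$.

**Step 4: products.** For $1\le k\le\Lambda$, define

$$[F]_k=\sup_\ell\max\Big\{\frac{\|F_{\le\ell}\|}{\omega_{\ell\vee k}},\ \frac{\|F_{\le\ell}\|_\infty}{\omega_{\ell\vee k}+\omega_\ell^2}\Big\},\qquad |Z|_k=\sum_q\max\Big\{1,\frac{\min(\omega_q,1)}{\omega_k}\Big\}\|Z_q\|_\infty .$$

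Both are nonincreasing in $k$. Lemma A.1 gives

$$S_\tau(F)\lesssim\omega_k[F]_k\log(2k)\qquad(k_\tau\le k).\tag{23}$$

Fix $t$. Write $k=k_t$ and $H=H(t)$, and put $\zeta_s=\rho_s-\bar\rho_s$ and $\tilde\zeta_s=\tilde\rho_s-\bar\rho_s$. We claim that, for $s\le t$,

$$[\rho^\pm_s-\bar\rho^\pm_s]_{k_s}\lesssim H,\qquad [\zeta_sZ]_k\lesssim H|Z|_k,\qquad [\tilde\zeta_sZ]_k\lesssim|Z|_k.\tag{24}$$

For the first claim and $\ell>\Lambda$, use (18). For $\ell\le\Lambda$, Steps 2 and 3 bound the sup norm by $C(\omega_\ell+H\ell\beta_{k_s})\lesssim H\omega_{\ell\vee k_s}$.

For the second claim, we estimate $(\zeta_sZ_q)_{\le\ell}$ in three cases.

- If $\ell,q\le\Lambda$, (T3) allows us to replace $\zeta_s$ by $(\zeta_s)_{\le4(\ell\vee q)}$. The sup norm is then $O(H\omega_{\ell\vee q\vee k}\|Z_q\|_\infty)$, and $\omega_{\ell\vee q\vee k}\le\omega_{\ell\vee k}\max(1,\omega_q/\omega_k)$.
- If $\ell>\Lambda$, (18) gives sup norm $O(\omega_\ell^2\|Z_q\|_\infty)$ and $L^2$ norm $O(\omega_\ell\|Z_q\|_\infty)$.
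- If $\ell\le\Lambda<q$, (18) gives sup norm $O(\|Z_q\|_\infty)$, and the weight of this block in $|Z|_k$ is $1/\omega_k$.

Summing over $q$ proves the second claim. The third follows in the same way from (19).

We next bound the two velocities. Since $W=DG(\nu-\bar\nu)$, the first claim gives $\|W_{s,q}\|_\infty\lesssim Hq^{-d-2}(\omega_q+\omega_q^2)$ for $q>k_s$. Using $\min(\omega,1)(\omega+\omega^2)\le2\omega^2$, we obtain

$$|W_s|_k\lesssim\|W_s\|_*+\frac H{\omega_{k_s}}\sum_{q>k_s}\frac{\omega_q^2}{q^{d+2}}\lesssim\frac{H\beta_{k_s}}{1+s}.\tag{25}$$

Similarly, (12) gives

$$|\bar V_s|_k\le\sum_q\max(1,q/k_s)^{d/2}\|\bar V_{s,q}\|_\infty\lesssim\frac{k_s^{-3/2}}{1+s}.\tag{26}$$

**Step 5: closing the bootstrap.** Let $t\ge t_1$, where $t_1$ is a large constant. Define $t_0\le t/2$ by $k_{t_0}=k^{3/4}$. For $s\in[t_0,t]$, freezing the kernel at time $t$ gives

$$\dot e_s=-K_te_s-JF_s,\qquad \dot W_s=-B\bar\rho_tW_s-BF_s,$$

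$$F_s=\zeta_s(\bar V_s+W_s)+(\bar\rho_s-\bar\rho_t)W_s+\mathcal E_s .$$

We estimate the first term of $F_s$ by (24)–(26), the second by (15), and the third by (18):

$$\omega_k[F_s]_k\lesssim\frac{H\omega_k(k_s^{-3/2}+H\beta_k)+k_s^{-3/4}H\beta_k}{1+s}+\Lambda^{-d-2}\lesssim\frac{H\gamma\beta_k}{1+s},\qquad \gamma:=k^{-1/8}+H\omega_k.\tag{27}$$

The last step uses $\omega_k=k\beta_k$, $k_s\ge k^{3/4}$ and (17).

By (21), $R_{t_0}\lesssim H\beta_kk^{-1/8}$. Also, for $\alpha\in\{\frac12,1\}$,

$$\int_0^t\frac{ds}{(1+s)(1+t-s)^\alpha}\lesssim\frac{\log(2k)}{(1+t)^\alpha}.\tag{28}$$

Apply Duhamel's formula to $W$ from time $t_0$. The initial term is bounded by (20) and (22), and the forcing by (23), (27) and (28). We obtain

$$\frac{(1+t)\|W_t\|_*}{\beta_k}\le C+CH\gamma\log^2(2k).$$

We have $H\le\log m$ and $\omega_k\le(\log m)^{-6}$. So the last term is at most $H/2$ once $t_1$ and $m$ are large. Taking the supremum in time, and using Step 3 on $[0,t_1]$, gives $H\lesssim1$.

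By (21), $b_j=(1+o(1))\bar b_j$. With Step 1, this keeps $|a_j|$ and $|w_j|$ strictly inside $[\frac14,4]$. No early stop occurs, and

$$R_t\lesssim\beta_{k_t}\qquad\text{for all }t\le T_m.\tag{29}$$

**Step 6: identifying the residual.** By (7), $\dot\xi_s=-J(\tilde\zeta_s\bar V_s)$. Duhamel's formula for $e$ therefore reads

$$e_t-e^{-(t-t_0)K_t}\xi_t=e^{-(t-t_0)K_t}J\Big(\pi_{t_0}+\int_{t_0}^t\tilde\zeta_s\bar V_s\,ds\Big)-\int_{t_0}^te^{-(t-s)K_t}JF_s\,ds .$$

By (24) and (26), the field $\tilde\zeta_s\bar V_s$ also satisfies (27). Hence (22), (23) and (28) bound the right side by $C\gamma\log^2(2k)\,\beta_kt^{-1/2}$.

Finally, the spectral theorem and (20) give

$$\big\|(e^{-(t-t_0)K_t}-e^{-tK_t})\xi_t\big\|\lesssim\frac{t_0}t\|e^{-tK_t/4}\xi_t\|\lesssim k^{-1}\beta_kt^{-1/2}.$$

For $t\in[t_m,T_m]$ we have $\gamma\lesssim(\log m)^{-15/4}$. By the last identity in (17), the total error is $O((mk^3)^{-1/2}/\log m)$. ∎

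### A.4 Proofs of Theorems 3.2 and 5.1

**Lemma A.2.** *Fix $t\ge0$ and $\tau=\kappa^{d+1}\ge1$. Let $Q=\phi(K_t)$, where $\phi$ is real and $1-\tau z\le\phi(z)^2\le2/(1+\tau z)$ for $z\ge0$. Then*

$$v:=\frac1m\operatorname{tr}[Q^2\Sigma_t]\asymp\frac1{m\kappa^3}.$$

*Suppose also that $(\log m)^5\le\kappa\le m$, and let $h\in L^2$ be deterministic. With probability $1-O((\log m)^{-3})$,*

$$\|h+Q\xi_t\|^2=\big(1+O(1/\log m)\big)\big(\|h\|^2+v\big).$$

*Proof.* Inversion reverses the operator order. So Proposition 3.1 gives

$$I-2\tau K_0\preceq Q^2\preceq4(I+\tau K_0)^{-1}.$$

Recall that $cG\preceq\Sigma_t\preceq CG$. Degree $p\ge1$ has multiplicity of order $p^{d-1}$. As $d\ge3$,

$$\operatorname{tr}[G(I+\tau K_0)^{-1}]\lesssim\sum_{p\ge1}p^{-4}\min(1,p^{d+1}/\tau)\lesssim\kappa^{-3}.$$

Conversely, every unit harmonic $Y$ of even degree at least $C\kappa$ satisfies $\langle Y,Q^2Y\rangle\ge\frac12$. These harmonics contribute at least $c\kappa^{-3}$ to $\operatorname{tr}[Q^2G]$. This proves the first claim.

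Write $Q\xi_t=\sum_jZ_j$ with independent centered $Z_j$. By rotation invariance,

$$\|Q\sigma_u\|^2\le4\langle\sigma_u,(I+\tau K_0)^{-1}\sigma_u\rangle=4\operatorname{tr}[G(I+\tau K_0)^{-1}]$$

for every $u\in\mathbb S^d$. Therefore $\|Z_j\|^2\lesssim v/m$.

The covariance $\Gamma$ of $Q\xi_t$ is $Q\Sigma_tQ/m$ minus a positive operator of rank at most two, which comes from the means of the two sign classes. Since $\Sigma_t\preceq CK_t$,

$$\|Q\Sigma_tQ/m\|_{op}\lesssim\frac1{m\tau}\lesssim\frac v\kappa .$$

Hence $\operatorname{tr}\Gamma=v(1+O(1/\kappa))$. Expanding the square gives

$$\operatorname{Var}\|h+Q\xi_t\|^2\lesssim\langle h,\Gamma h\rangle+\operatorname{tr}\Gamma^2+\sum_j\mathbb E\|Z_j\|^4\lesssim\frac{(\|h\|^2+v)^2}\kappa .$$

Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 5.1.** Apply Lemma A.2 with $Q=e^{-tK_t}$, $\tau=2t$ and $h=\bar r_t$. Its first claim gives the order of the trace. By Theorem 4.1, $r_t$ is within $O(\sqrt v/\log m)$ of $h+Q\xi_t$, so the second claim gives (5). Under gradient descent, $|\mathcal L_n-\mathcal L|\le m^{-3}$, whereas $v\gtrsim m^{-2}$. ∎

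**Proof of Theorem 3.2.** Let $Q=\mathbf 1\{K_t\le\lambda\}$ and $\tau=\kappa^{d+1}=1/\lambda$. Then $\kappa\ge k_t(\log m)^5$. Lemma A.2 gives $\|Q\xi_t\|^2\asymp1/(m\kappa^3)$. By Proposition 3.1, this is also the order of the right side of (4).

We have $\|Qh\|\le3\|e^{-\tau K_t}h\|$ for every $h$. So (22), (29) and (17) give

$$\|Q(e_t-\xi_t)\|\lesssim\sqrt\lambda\,\beta_{k_t}\log m\lesssim\frac{(k_t/\kappa)^{1/2}(\log m)^{3/2}}{\sqrt{m\kappa^3}}\le\frac1{\sqrt{m\kappa^3}\,\log m}.$$

This proves (4).

Finally, $K_0\preceq2K_t$ and (16) give

$$\|Q\bar r_t\|^2\le2\lambda\|K_0^{-1/2}\bar r_t\|^2\lesssim\frac1{m\kappa^3}\cdot\frac{\varepsilon^2m}{1+t}\Big(\frac{k_t}\kappa\Big)^{d-2}.$$

This is negligible when $\varepsilon^2m\le(1+t)\log m$. ∎

### A.5 Proof of Theorem 5.2

Part (b) follows from Theorem 5.1 at $t=T_m\ge m$ and Proposition 3.1.

For the lower bounds we use the bump-function method of Bakhvalov (1959). Constants below may depend on $g$. If $r=\mathcal R\mu$ and $\varphi$ is smooth and even, the spectrum of $G$ gives

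$$|\langle\mu,\varphi\rangle|\lesssim\|r\|\,\|\varphi\|_{H^{(d+3)/2}}.\tag{30}$$

**Part (a).** Since $y$ is not affine, the even part of $g$ is nonconstant. Choose a small cap on which this even part has one sign and is bounded away from zero.

The cap contains $4m$ disjoint caps of radius $h\asymp m^{-1/d}$. At least $2m$ of them contain none of the points $\pm u_j$. Let $\varphi$ be the sum of standard nonnegative bumps of height one on these caps and on their mirror images.

Then $\langle\nu,\varphi\rangle=0$ and $|\langle g,\varphi\rangle|\gtrsim1$. Interpolation between integer orders gives $\|\varphi\|_{H^{(d+3)/2}}\lesssim h^{-(d+3)/2}$. By (30), $\|r\|^2\gtrsim h^{d+3}\asymp m^{-1-3/d}$.

**Part (c).** The linearized residual satisfies $\dot r=-J(\rho_0J^*r)$. Put $\Psi_t=\int_0^tJ^*r_s\,ds$. Then

$$r_t=\mathcal R\big(\nu_0-g-D^*(\rho_0\Psi_t)\big),\qquad \dot\Psi=-B\Psi-DGg+B(N_0-\tilde\zeta_0\Psi).$$

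We first identify $\Psi_{T_m}$. Work on the event of Step 2 in Appendix A.3. Put $k=k_{T_m}$ and $M=1+\sup_{t\le T_m}\|\Psi_t\|_*$.

Integrating $\dot\Psi=DG(\nu_0-g)-B(\rho_0\Psi)$ and using (8) and (18) gives

$$\|\Psi_{t,q}\|_\infty\lesssim M(k/q)^{d+1}(1+\omega_q^2).$$

Using this bound for $q>k$ shows that $|\Psi_t|_k\lesssim M$. We now apply Duhamel's formula with the kernel frozen at time zero. By (20), (23) and (24),

$$\sup_{t\le T_m}\Big\|\Psi_t-\int_0^tV_s^{\rm lin}\,ds\Big\|_*\lesssim M\omega_k(\log m)^2=o(M).$$

By Appendix A.2, $\int_0^\infty\|V^{\rm lin}_s\|_*\,ds<\infty$. Hence $M\lesssim1$, and $\Psi_{T_m}$ converges uniformly to $-D(2-\Delta)^{-1}g'$. Here $g'$ is the sum of the even and degree-one parts of $g$.

Since $g'$ is nonconstant, there is a fixed cap $U$ on which the tangential part $\Psi^{\tan}_{T_m}$ has length at least $c>0$ for all large $m$.

Now let $h=m^{-1/d}/\log m$. Call $u_j$ *isolated* if no $\pm u_i$ with $i\ne j$ lies within distance $2h$ of it. The expected number of non-isolated neurons is $O(m/(\log m)^d)$. With probability tending to one, $U$ therefore contains at least $cm$ isolated neurons.

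Around each of these, place a smooth bump of radius $h$ with $C^i$ norm $O(h^{1-i})$. Choose it to vanish at $u_j$ and to have unit gradient there, pointing along $\Psi_{T_m}^{\tan}(u_j)$. Let $\varphi$ be the sum of these bumps and their mirror images. Their supports are disjoint and contain no other neurons, so

$$\big\langle\nu_0-g-D^*(\rho_0\Psi_{T_m}),\varphi\big\rangle=O(h)-\frac1m\sum_{u_j\in U\text{ isolated}}|\Psi^{\tan}_{T_m}(u_j)|\le-c' .$$

Moreover, $\|\varphi\|_{H^{(d+3)/2}}\lesssim h^{-(d+1)/2}$. By (30),

$$\|r_{T_m}\|^2\gtrsim h^{d+1}=m^{-1-1/d}(\log m)^{-d-1}.\qquad∎$$
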